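# An elementary proof of the free-boundary characterization of Gittins indices with non-Gaussian rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Ryzhov (2016) characterized the Gittins index of a Bayesian bandit with pure jump rewards through a free-boundary partial integro-differential equation (PIDE). We give an elementary proof of their theorem. We first bound the loss caused by forbidding retirement during a short deterministic period, and then let the period shrink. No stochastic calculus, strong Markov property, or general optimal stopping theory is needed. The original derivation tacitly takes the value function to be smooth. We show that the theorem fails without some hypothesis of this kind. We then prove smoothness for exponential families with arbitrary priors, which makes the theorem unconditional for exponential and Poisson rewards.

*Keywords:* Gittins index; Bayesian bandit; conditional Lévy process; free-boundary problem; smooth fit

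2020 Mathematics Subject Classification: Primary 60G40; Secondary 60G51, 62L15

## 1. Introduction

In a Bayesian multi-armed bandit problem, a decision-maker chooses repeatedly among alternatives whose reward distributions are learned only through use. When beliefs are independent and rewards are discounted, it is optimal to choose an alternative with the largest Gittins index (Gittins *et al.* (2011)). The index of an alternative is the smallest guaranteed reward rate for which one would abandon it at once, so computing it amounts to solving a family of stopping problems.

For Gaussian rewards, Brezzi and Lai (2002) studied these problems by embedding the rewards in a Brownian motion. Ding and Ryzhov (2013), (2016) carried the idea over to infinitely divisible rewards, using conditional Lévy processes. Their main result (Ding and Ryzhov (2016, Theorem 3.1)) says that the value of the stopping problem solves a free-boundary PIDE, and that the index is constant along the boundary. Their proof, the only one we know, has three parts. Dynkin's characteristic operator is evaluated using the theory of killed Lagrange functionals, the generator is computed by Itô's formula with two compensations, and the two operators are identified. The first and third parts, like the passage from the stopping problem to a boundary problem, are taken from Peskir and Shiryaev (2006).

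We work at a deterministic time instead. Expanding Bellman's equation over a short interval is a familiar device for bandits with two-point priors; see Keller *et al.* (2005) and Cohen and Solan (2009). Small-time limits of Lévy processes are also classical (Sato (1999, Corollary 8.9), Figueroa-López (2008)), and we obtain ours by the Laplace transform method of Feller (1971, Section XIII.7). What makes the expansion rigorous here is a simple observation. Because rewards are nonnegative, postponing retirement until time $h$ costs $O(h)$, and this is a net loss only if the value function has nearly vanished by then.

The paper contributes the following:

1. a proof of the free-boundary theorem for general conditional Lévy rewards, contained in Section 3, whose only tool beyond basic measure theory is the continuity theorem for Laplace transforms;

2. an example showing that the regularity presupposed in the original derivation cannot simply be omitted;

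3. a proof that this regularity holds in exponential families, including both models treated by Ding and Ryzhov (2016).

The last two items supplement the theorem and are not used in its proof.

## 2. Learning from pure jump rewards

Section 2.1 describes the model, and Section 2.2 defines the value function and the index. Section 2.3 discusses the smoothness needed to state the PIDE.

### 2.1. Rewards and beliefs

Given an unknown parameter $\lambda$, the cumulative reward $(Y_s)$ is an increasing pure jump Lévy process with $Y_0=0$ and Lévy measure $\nu(\lambda,\mathrm dy)$ on $(0,\infty)$. Its natural filtration is $(\mathcal F_s)$. We define the random quantities

$$\mu=\int y\,\nu(\lambda,\mathrm dy),\qquad \Phi(\beta)=\int(1-\mathrm e^{-\beta y})\,\nu(\lambda,\mathrm dy)\le\beta\mu,$$

so that $\mathbb E[Y_s\mid\lambda]=s\mu$ and $\mathbb E[\mathrm e^{-\beta Y_s}\mid\lambda]=\mathrm e^{-s\Phi(\beta)}$ for $\beta\ge0$.

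A *state* $p=(t,x)$ records elapsed time and accumulated reward. States range over a product $S$ of two half-lines, each unbounded to the right. Each state carries a belief $\pi_p$ about $\lambda$, depending measurably on $p$, and $\mathbb P_p$ denotes the resulting law of $(\lambda,Y)$. We write

$$g(p)=\mathbb E_p\,\mu<\infty,\qquad \bar\nu_p(\mathrm dy)=\mathbb E_p\,\nu(\lambda,\mathrm dy),\qquad Z_s=(t+s,\,x+Y_s).$$

As in Ding and Ryzhov (2016), whose process $X$ is our $x+Y$, time and the posterior mean form a sufficient statistic. That is, under $\mathbb P_p$ the law of $\lambda$ given $\mathcal F_s$ is $\pi_{Z_s}$, and $\pi_{t,x}$ depends on $x$ only through $m=g(t,x)$. Thus the posterior mean is $m_s=\mathbb E_p[\mu\mid\mathcal F_s]=g(Z_s)$. Since increments are independent given $\lambda$, we also have

$$\text{given }\mathcal F_h,\text{ the pair }\big(\lambda,(Y_{h+s}-Y_h)_{s\ge0}\big)\text{ has law }\mathbb P_{Z_h}.\tag{2.1}$$

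### 2.2. The value function and the index

Fix a discount rate $c>0$ and let $d_s=(1-\mathrm e^{-cs})/c$. For a retirement reward rate $r$, the value function is

$$u_r(p)=V_r(t,g(p))=\sup_\tau\mathbb E_p\int_0^\tau\mathrm e^{-cs}(m_s-r)\,\mathrm ds=\sup_\tau\mathbb E_p[(\mu-r)d_\tau],\tag{2.2}$$

where $\tau$ ranges over stopping times with values in $[0,\infty]$. The last equality follows from Fubini's theorem and conditioning on $\mathcal F_s$. We drop the subscript when $r$ is fixed. Clearly $u_r$ is nonincreasing in $r$, and

$$0\le u_r\le (g+|r|)/c.\tag{2.3}$$

The Gittins index is $R(t,m)=\inf\{r: V_r(t,m)=0\}$.

The *continuation region* is $C=\{p\in S:u(p)>0\}$. The *stopping boundary* consists of the points $(t,m^*(t))=(t,g(t,x))$ with $(t,x)$ in the boundary $\partial C$ of $C$ relative to $S$. When $g$ and $V$ are continuous, the intermediate value theorem shows that this includes every threshold in $m$ between $\{V(t,\cdot)>0\}$ and $\{V(t,\cdot)=0\}$.

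### 2.3. The role of smoothness

The PIDE involves both partial derivatives of $V$. Ding and Ryzhov (2016, Equation (3.9)) obtain it by applying Itô's formula to $V(t,g(t,X_t))$, for an arbitrary $r$. We make explicit the convention on which that step rests:

**(A)** The function $g$ and the value functions $V_r$ are continuously differentiable.

Some condition of this kind is indispensable, as the following result shows. Its proof is deferred to the Appendix.

**Proposition 2.1.** *There is a model as in Section 2.1, with $g(t,x)=x/t$ and with $(t,m_t)$ càdlàg and strong Markov, in which $V(t,\cdot)$ is discontinuous at a point where $V>0$.*

## 3. The stopping boundary and the index

Section 3.1 gives two estimates over a short period, and Section 3.2 deduces the theorem. Throughout, $p=(t,x)$ and

$$If(p)=\int_0^\infty[f(t,x+y)-f(t,x)]\,\bar\nu_p(\mathrm dy).$$

### 3.1. Two short-time estimates

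The first estimate bounds the loss from being forced to continue until time $h$. It requires no regularity.

**Lemma 3.1.** *For every state $p$ and every $h>0$,*

$$0\le u(p)-d_h(g(p)-r)-\mathrm e^{-ch}\,\mathbb E_p u(Z_h)\le |r|h\;\mathbb P_p\big(\mathrm e^{-ch}u(Z_h)<|r|h\big).\tag{3.1}$$

*Proof.* We first note that one countable family of rules suffices in (2.2) for all states. Call a rule *simple* if it equals $\min\{s_i:A_i\text{ occurs}\}$ for finitely many rationals $s_i$, where each $A_i$ lies in a fixed countable algebra generating $\mathcal F_{s_i}$ and $\min\emptyset=\infty$. Given $\tau$ and $p$, approximate the events $\{\tau<k/n\}$, $k\le n^2$, in $\mathbb P_p$-measure by members of these algebras. This yields simple rules $\tau_n$ with $d_{\tau_n}\to d_\tau$ in probability, so their values converge to that of $\tau$.

For the left inequality, enumerate the simple rules. Continue until $h$, and then apply to the new increments the first simple rule that is $\varepsilon$-optimal at $Z_h$. By (2.1), this earns at least $d_h(g(p)-r)+\mathrm e^{-ch}\mathbb E_pu(Z_h)-\varepsilon$.

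For the right inequality, let $\tau$ be simple and consider $(\mu-r)(d_\tau-d_h)$. On $\{\tau>h\}$, its conditional mean given $\mathcal F_h$ is at most $\mathrm e^{-ch}u(Z_h)$, by (2.1). On $\{\tau\le h\}$, it is at most $|r|h$, because $\mu\ge0$. Hence

$$u(p)\le d_h(g(p)-r)+\mathbb E_p\max\{\mathrm e^{-ch}u(Z_h),\,|r|h\}.$$

Now use $\max\{v,b\}\le v+b\mathbf 1_{\{v<b\}}$ for $v\ge0$. □

The second estimate produces the integral term. The bounded case is the main point, and the rest of the proof shows that no extra moment condition is needed.

**Lemma 3.2.** *Let $g$ be differentiable at $p$. Let $f$ be continuous on $S$ and Lipschitz near $p$, with $0\le f\le K(1+g)$ for a constant $K$. Then $If(p)$ converges absolutely, and*

$$Q_hf:=h^{-1}\,\mathbb E_p[f(Z_h)-f(t+h,x)]\to If(p)\qquad\text{as }h\downarrow0.$$

*Proof.* The measure $\kappa_h(\mathrm dy)=h^{-1}y\,\mathbb P_p(Y_h\in\mathrm dy)$ has Laplace transform $\mathbb E_p[\Phi'(\beta)\mathrm e^{-h\Phi(\beta)}]$. This tends to $\mathbb E_p\Phi'(\beta)$, the transform of the finite measure $\kappa(\mathrm dy)=y\,\bar\nu_p(\mathrm dy)$. For finite measures on $[0,\infty)$, convergence of transforms at all $\beta\ge0$ implies weak convergence (Feller (1971, Section XIII.1)), so $\kappa_h\to\kappa$ weakly.

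Suppose that $f$ is bounded. The functions $\varphi_h(y)=[f(t+h,x+y)-f(t+h,x)]/y$ are uniformly bounded for small $h$, and converge to $\varphi_0$ locally uniformly on $(0,\infty)$. Since $\kappa$ has no atom at $0$,

$$Q_hf=\int\varphi_h\,\mathrm d\kappa_h\to\int\varphi_0\,\mathrm d\kappa=If(p).$$

To treat general $f$, choose $L$ such that $g(p)-\mathrm e^{-y}g(t+h,x+y)\le L(h+y)$ for all $h,y\ge0$. This is possible for small $h+y$ by differentiability, and elsewhere because $g\ge0$. Putting $y=Y_h$ and taking expectations gives $\mathbb E_p[\mu(1-\mathrm e^{-h\Phi(1)})]\le Lh(1+g(p))$. By Fatou's lemma and $\Phi(1)\le\mu$,

$$\mathbb E_p[(1+\mu)\Phi(1)]<\infty.\tag{3.2}$$

If $h\le1$ and $n$ exceeds the maximum of $f$ on $[t,t+1]\times[x,x+M]$, the inequality $\mathbf 1_{\{y>M\}}\le2(1-\mathrm e^{-y/M})$ gives

$$0\le Q_hf-Q_h(f\wedge n)\le Kh^{-1}\,\mathbb E_p[(1+\mu)\mathbf 1_{\{Y_h>M\}}]\le2K\,\mathbb E_p[(1+\mu)\Phi(1/M)].$$

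By (3.2) and dominated convergence, the last bound tends to $0$ as $M\to\infty$. Thus $Q_h(f\wedge n)\to Q_hf$ uniformly in $h\le 1$. It follows that $Q_hf$ has the finite limit $\lim_nI(f\wedge n)(p)$, which equals $If(p)$ by monotone convergence. □

### 3.2. Derivation of the free-boundary problem

Write $H=Iu-cu+g-r$. The two lemmas give the equation in the variables $(t,x)$, even before $u$ is known to be differentiable.

**Proposition 3.1.** *Let $g$ be differentiable at $p$, and let $u$ be continuous on $S$ and Lipschitz near $p$. Then*

$$\limsup_{h\downarrow0}\frac{u(t+h,x)-u(t,x)}h\le-H(p).$$

*If $p\in C$, the limit exists and equals $-H(p)$.*

*Proof.* By (2.3) and Lemma 3.2, $\mathbb E_pu(Z_h)=u(t+h,x)+hIu(p)+o(h)$. The middle expression in (3.1) is therefore

$$u(t,x)-u(t+h,x)-hH(p)+o(h),$$

and it is nonnegative. If $p\in C$, then $u(Z_h)\to u(p)>0$ almost surely, so the right side of (3.1) is $o(h)$. □

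**Theorem 3.1.** (Ding and Ryzhov (2016, Theorem 3.1).) *Assume (A) and fix $r$. At every $(t,x)\in C$, with $m=g(t,x)$,*

$$\frac{\partial V}{\partial t}(t,m)+\frac{\partial g}{\partial t}(t,x)\frac{\partial V}{\partial m}(t,m)+\int_0^\infty[V(t,g(t,x+y))-V(t,m)]\,\bar\nu_{t,x}(\mathrm dy)=cV(t,m)-(m-r).\tag{3.3}$$

*At every point of the stopping boundary,*

$$V(t,m^*(t))=0\qquad\text{and}\qquad R(t,m^*(t))=r.$$

*Proof.* Proposition 3.1 gives $\partial_tu+H=0$ on $C$, which is (3.3) by the chain rule.

Let $p\in\partial C$. Since $C$ is open, $u_r(p)=0$, so the index at $p$ is at most $r$. Suppose that it is smaller, so that $u_{r'}(p)=0$ for some $r'<r$. Then $w=u_{r'}-u_r$ is nonnegative and vanishes at $p$, whence both partial derivatives of $w$ are nonnegative at $p$. Both value functions are positive on $C$, and subtracting their equations gives

$$r-r'=cw(q)-\partial_tw(q)-Iw(q),\qquad q\in C.\tag{3.4}$$

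Given $\varepsilon>0$, choose $\delta$ so that both partial derivatives of $w$ exceed $-\varepsilon$ within distance $2\delta$ of $p$. Take $q\in C$ with $|q-p|<\delta$ and $w(q)<\varepsilon\delta$. Then

$$w(q+(0,y))-w(q)\ge-\varepsilon y\qquad\text{for all }y>0,$$

by the mean value theorem if $y\le\delta$, and because $w\ge0$ otherwise. Hence $Iw(q)\ge-\varepsilon g(q)$, and (3.4) gives $r-r'\le cw(q)+\varepsilon+\varepsilon g(q)$. Letting $q\to p$ and then $\varepsilon\to0$ contradicts $r'<r$. □

Equation (3.3) and the condition $V=0$ use smoothness only for the given $r$. A second reward $r'$ enters the last step because $V$ vanishes throughout the stopping region, so $V=0$ alone yields only $R\le r$.

## 4. The two conjugate models

Sections 4.1 and 4.2 recover Theorems 4.1 and 4.2 of Ding and Ryzhov (2016), now with no smoothness hypothesis. For both models, condition (A) and the threshold form of $C$ are supplied by Theorem 5.1 below.

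### 4.1. Exponential rewards

Here $\nu(\lambda,\mathrm dy)=y^{-1}\mathrm e^{-\lambda y}\,\mathrm dy$. At the state $(t,x)=(a,b)\in(1,\infty)\times(0,\infty)$, the belief is gamma with shape $a$ and rate $b$.

**Theorem 4.1.** *In the gamma-exponential model, $V$ is continuously differentiable and is positive exactly on a set $\{m>m^*(a)\}$. On this set,*

$$\frac{\partial V}{\partial a}-\frac m{a-1}\frac{\partial V}{\partial m}+\int_0^\infty[V(a,m+z)-V(a,m)]\Big(\frac m{m+z}\Big)^a\frac{\mathrm dz}z=cV-(m-r).$$

*At each state $(a,m^*(a))$, we have $V=0$ and $R=r$.*

*Proof.* We have $g=b/(a-1)$ and $\bar\nu_{a,b}(\mathrm dy)=(b/(b+y))^a\,y^{-1}\mathrm dy$. Apply Theorem 3.1 and substitute $z=y/(a-1)$. □

### 4.2. Poisson rewards

Here $\nu(\lambda,\cdot)=\lambda\delta_1$. At the state $(t,x)=(b,a)\in(0,\infty)^2$, the belief is again gamma with shape $a$ and rate $b$.

**Theorem 4.2.** *In the gamma-Poisson model, $V$ is continuously differentiable and is positive exactly on a set $\{m>m^*(b)\}$. On this set,*

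$$\frac{\partial V}{\partial b}-\frac mb\frac{\partial V}{\partial m}+m\Big[V\Big(b,m+\frac1b\Big)-V(b,m)\Big]=cV-(m-r).$$

*At each state $(b,m^*(b))$, we have $V=0$ and $R=r$.*

*Proof.* Apply Theorem 3.1 with $g=a/b$ and $\bar\nu_{b,a}=m\delta_1$. □

## 5. Regularity analysis

We now verify (A) for exponential families. Section 5.1 establishes continuity and monotonicity, and Section 5.2 proves differentiability. General $C^1$ results for stopping problems were obtained by De Angelis and Peskir (2020) from probabilistic regularity of the boundary. We use instead the linearity of payoffs in the prior, as in Cohen and Solan (2009), and an envelope argument in the spirit of Milgrom and Segal (2002). The parametrization of beliefs is standard; see, e.g. Ekström and Wang (2021).

### 5.1. Structure of exponential families

Let the parameter be a number $\theta$ in an open interval $\Theta$, and let $\nu(\theta,\mathrm dy)=\mathrm e^{\theta y}\nu_0(\mathrm dy)$ with $\nu_0\ne0$ and $\mu(\theta)<\infty$. Then $\mu$ is positive, continuous, and strictly increasing. Let $\psi$ be an antiderivative of $\mu$, and let $\pi$ be any measure on $\Theta$ not concentrated at one point. We take $S$ to be open, and suppose that

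$$N(p)=\int\mathrm e^{\theta x-t\psi(\theta)}\,\pi(\mathrm d\theta),\qquad B(p)=\int(1+\mu(\theta))\,\mathrm e^{\theta x-t\psi(\theta)}\,\pi(\mathrm d\theta)$$

are finite on $S$. The beliefs are $\pi_p(\mathrm d\theta)=N(p)^{-1}\mathrm e^{\theta x-t\psi(\theta)}\pi(\mathrm d\theta)$. Comparing Laplace transforms of increments shows that the likelihood on $\mathcal F_s$ is proportional to $\mathrm e^{\theta Y_s-s\psi(\theta)}$, so the posterior is indeed $\pi_{Z_s}$.

Section 4.1 is the case $\theta=-\lambda$, $\psi=-\log\lambda$, and Section 4.2 is the case $\theta=\log\lambda$, $\psi=\lambda$. In both, $\pi$ is the image of $\mathrm d\lambda/\lambda$.

Let $D_\tau(\theta)=\mathbb E[d_\tau\mid\theta]\in[0,1/c]$, which does not depend on the state. By (2.2),

$$W:=Nu=\sup_\tau F_\tau,\qquad F_\tau(p)=\int(\mu-r)D_\tau\,\mathrm e^{\theta x-t\psi}\,\mathrm d\pi.\tag{5.1}$$

On a compact rectangle in $S$, the function $(1+\theta^2+\psi^2)\mathrm e^{\theta x-t\psi}$ is bounded by a constant times the sum of $\mathrm e^{\theta x_i-t_i\psi}$ over the corners of a slightly larger rectangle. Consequently $N$, $g$, and the $F_\tau$ are $C^2$, and *the first and second derivatives of $F_\tau$ are locally bounded uniformly in $\tau$*. Also, $\partial_xg=\operatorname{cov}_p(\mu,\theta)>0$. Thus $(t,x)\mapsto(t,m)$ is a diffeomorphism onto its image, and (A) will follow once $W$ is shown to be $C^1$.

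If $r\notin\mu(\Theta)$, then $\mu-r$ has constant sign, so $u=0$ or $u=(g-r)/c>0$ and there is nothing to prove. We therefore assume that $\mu(\theta_r)=r$. Adding a constant to $\psi$ does not change the beliefs, so we may take $\psi(\theta_r)=0$. Then

$$(\mu-r)\psi>0\quad\text{and}\quad(\mu-r)(\theta-\theta_r)>0\qquad\text{for }\theta\ne\theta_r.\tag{5.2}$$

**Lemma 5.1.** *The function $u$ is locally Lipschitz, and $H$ is continuous. If $u(t,x)=0$, then $u(t',x')=0$ at all states with $t'\ge t$ and $x'\le x$.*

*Proof.* The Lipschitz property follows from (5.1). By (5.2), each $\mathrm e^{-\theta_rx}F_\tau$ is nonincreasing in $t$ and nondecreasing in $x$, which gives the last assertion. It remains to show that

$$N(p)Iu(p)=\int[u(t,x+y)-u(t,x)]\,N(t,x+y)\,\nu_0(\mathrm dy)$$

is continuous. Let $p$ range over a compact rectangle with corners $p_i=(t_i,x_i)$. For $y\le1$, the integrand is bounded in absolute value by a multiple of $y$. For $y>1$, by (2.3) and the convexity of $B$, it is bounded by a multiple of $\sum_iB(t_i,x_i+y)$. By (3.2),

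$$\int_{(1,\infty)}B(t_i,x_i+y)\,\nu_0(\mathrm dy)\le2N(p_i)\,\mathbb E_{p_i}[(1+\mu)\Phi(1)]<\infty,$$

so dominated convergence applies. □

### 5.2. Differentiability

We obtain the time derivative from Proposition 3.1, and then show that it forces full differentiability.

**Lemma 5.2.** *The derivative $\partial_tu$ exists at every state.*

*Proof.* On the open set $C$, the continuous function $u$ has the continuous right derivative $-H$ in $t$, so it is differentiable in $t$.

Suppose that $u(t,x)=0$. By Lemma 5.1 the right derivative is $0$, so $H(t,x)\le0$ by Proposition 3.1. If $u(s,x)=0$ for some $s<t$, the left derivative is also $0$. Otherwise, the mean value theorem shows that the left derivative is $-H(t,x)\ge0$. It cannot be positive, since $u\ge0$. □

**Theorem 5.1.** *Condition (A) holds for the exponential families of Section 5.1. Moreover, $\{V>0\}=\{m>m^*(t)\}$ for some function $m^*$ with values in $[0,\infty]$.*

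*Proof.* The second assertion follows from Lemma 5.1 and $\partial_xg>0$. For the first, fix $p$ and call a sequence $(\tau_n)$ *maximizing* if $F_{\tau_n}(p)\to W(p)$. For small $h$ of either sign and a constant $K$,

$$W(t+h,x)\ge F_{\tau_n}(p)+h\,\partial_tF_{\tau_n}(p)-Kh^2.$$

Letting $n\to\infty$ and then $h\to0$, we see from Lemma 5.2 that $\partial_tF_{\tau_n}(p)\to\partial_tW(p)$ along every maximizing sequence.

Let $(\tau_n)$ and $(\sigma_n)$ be maximizing. Since $F_{\tau\vee\sigma}+F_{\tau\wedge\sigma}=F_\tau+F_\sigma$, the sequences $(\tau_n\vee\sigma_n)$ and $(\tau_n\wedge\sigma_n)$ are maximizing too. Comparing their time derivatives gives

$$\int(\mu-r)\psi\,\Delta_n\,\mathrm d\pi_p\to0,\qquad\text{where }\Delta_n=D_{\tau_n\vee\sigma_n}-D_{\tau_n\wedge\sigma_n}\ge|D_{\tau_n}-D_{\sigma_n}|.$$

By (5.2), the bounded functions $\Delta_n$ tend to $0$ in $\pi_p$-measure on $\{\theta\ne\theta_r\}$. Therefore

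$$|\partial_xF_{\tau_n}(p)-\partial_xF_{\sigma_n}(p)|\le N(p)\int|(\mu-r)\theta|\,\Delta_n\,\mathrm d\pi_p\to0.$$

The gradients are bounded, so we may choose $(\sigma_n)$ with $\nabla F_{\sigma_n}(p)$ converging to some $\ell$. Then $\nabla F_{\tau_n}(p)\to\ell$ along every maximizing sequence.

Finally, let $q_n\ne q_n'$ both tend to $p$, and let $\tau_n$ attain $W(q_n)$ to within $|q_n-q_n'|^2$. This sequence is maximizing at $p$, so

$$W(q_n)-W(q_n')\le F_{\tau_n}(q_n)-F_{\tau_n}(q_n')+|q_n-q_n'|^2=\ell\cdot(q_n-q_n')+o(|q_n-q_n'|).$$

Exchanging $q_n$ and $q_n'$ gives the reverse inequality. Hence $W(q)-W(q')=\ell\cdot(q-q')+o(|q-q'|)$ as $q,q'\to p$. Taking $q'=p$ shows that $W$ is differentiable at the arbitrary state $p$. Letting $q'\to q$ then shows that $\nabla W(q)\to\ell=\nabla W(p)$ as $q\to p$. □

## 6. Conclusion

The PIDE of Ding and Ryzhov follows from one inequality at a deterministic time and one weak limit. Subtracting the equations for two retirement rewards then identifies the index on the boundary. For general conditional Lévy rewards, the theorem retains the smoothness convention of the original derivation, which Proposition 2.1 shows cannot just be dropped. For exponential families that convention is now proved, including smooth fit across the boundary.

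## Appendix. Proof of Proposition 2.1

Let $S=(0,\infty)^2$ and fix an integer $n\ge1$. Put $k(x)=1$ for rational $x$ and $k(x)=1/n$ otherwise. The parameter is $\lambda=(\rho,k)$, with $\nu(\lambda,\cdot)=\rho\delta_k$. Under $\pi_{t,x}$, let $k=k(x)$ and let $\rho$ be gamma with shape $x/k$ and rate $t$. Jumps are rational, so $k(x+Y_s)=k(x)$, and gamma-Poisson updating shows that the posterior is $\pi_{Z_s}$. We have $g(t,x)=x/t$ and $\operatorname{var}_{t,x}(\mu)=k(x)x/t^2$. From each starting state the model is a rescaled gamma-Poisson model, so the state process is càdlàg and strong Markov.

Take $r=1$ and $t=1$, so that $m=x$. From $x=1$, continue for one time unit, and then continue forever if $m_1>1$ and retire otherwise. This gives

$$V(1,1)\ge c^{-1}\mathrm e^{-c}\,\mathbb E_{1,1}(m_1-1)^+=:\eta>0,$$

where $\eta$ does not depend on $n$. For irrational $x$, (2.2) gives

$$V(1,x)\le c^{-1}\,\mathbb E_{1,x}|\mu-1|\le c^{-1}\big(|x-1|+\sqrt{x/n}\big).$$

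If $n>(c\eta)^{-2}$, then $V(1,\cdot)$ is discontinuous at $1$. □

## References

Brezzi, M. and Lai, T. L. (2002). Optimal learning and experimentation in bandit problems. *J. Econom. Dynamics Control* **27,** 87–108.

Cohen, A. and Solan, E. (2009). Bandit problems with Lévy payoff processes. Preprint, arXiv:0906.0835.

De Angelis, T. and Peskir, G. (2020). Global $C^1$ regularity of the value function in optimal stopping problems. *Ann. Appl. Prob.* **30,** 1007–1031.

Ding, Z. and Ryzhov, I. O. (2013). Optimal learning with non-Gaussian rewards. In *Proceedings of the 2013 Winter Simulation Conference*, IEEE.

Ding, Z. and Ryzhov, I. O. (2016). Optimal learning with non-Gaussian rewards. *Adv. Appl. Prob.* **48,** 112–136.

Ekström, E. and Wang, Y. (2021). Bayesian sequential composite hypothesis testing in discrete time. Preprint, arXiv:2108.10866.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edn. John Wiley, New York.

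Figueroa-López, J. E. (2008). Small-time moment asymptotics for Lévy processes. *Statist. Prob. Lett.* **78,** 3355–3365.

Gittins, J. C., Glazebrook, K. D. and Weber, R. (2011). *Multi-Armed Bandit Allocation Indices*, 2nd edn. John Wiley.

Keller, G., Rady, S. and Cripps, M. (2005). Strategic experimentation with exponential bandits. *Econometrica* **73,** 39–68.

Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica* **70,** 583–601.

Peskir, G. and Shiryaev, A. N. (2006). *Optimal Stopping and Free-Boundary Problems*. Birkhäuser, Basel.

Sato, K.-I. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.
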